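\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{inftheorem}{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pmin}{{p_{\min}}}
\newcommand{\pmax}{{p_{\max}}}

\title{Range Orders or Limit Orders?\\
Optimal Liquidity Provision When Traders Can Do Research}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Milionis, Moallemi and Roughgarden showed that a monopolist automated market maker (AMM) facing traders with fixed information does best by posting one bid and one ask. We ask what it should post when a trader can study the asset after seeing the demand curve. In our model a privately informed trader can buy any mean-zero revision of their price estimate, at a cost proportional to its variance, and the market maker regards a fraction $\lambda$ of the revision as noise. We show that the form of the profit-maximizing AMM changes at $\lambda=1/2$, whatever the level of the cost. For $\lambda<1/2$, every optimal AMM deters all research and has a demand curve that is continuous over the range of the traders' initial estimates. We find an optimal curve explicitly, with no hazard rate assumption. For $\lambda>1/2$, with a continuously differentiable density and update rule, every optimal AMM is equivalent to a book of finitely many limit orders. If also the update rule is linear with weight $\lambda>0$ and the hazard rates are monotone, the two solutions are two range orders and two limit orders, respectively. In the first of these cases, cheap enough research removes the monopoly component of the bid-ask spread entirely. The optimal spread is then exactly the competitive Glosten--Milgrom spread, and the curve stays profitable even when no full-size bid and ask can make money.
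\end{abstract}

\section{Introduction}

\subsection{Demand Curves and the Incentive to Learn}

Liquidity is offered in two main forms. A \emph{limit order} offers a block of an asset at a single price. A \emph{range order}, as in the automated market maker (AMM) Uniswap~v3~\cite{uniswap}, spreads the same quantity continuously over an interval of prices. Both can be described by a demand curve, which gives the market maker's holdings at each price. A limit order is a jump in this curve, and a range order is a slope.

Milionis, Moallemi and Roughgarden~\cite{mmr}, henceforth MMR, determined which demand curve a monopolist should choose. A trader arrives with a private estimate of the asset's price, and the market maker revises its own valuation toward that estimate according to an \emph{update rule}. In their leading example the rule keeps weight $\lambda$ on the prior, so that $\lambda=1$ is pure noise trading and $\lambda=0$ is pure adverse selection. For every update rule, one bid and one ask, each for the largest possible quantity, are optimal. Sloping curves are never needed.

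That analysis takes the trader's information as given. However, the demand curve is public, and it determines what further information is worth. A trader whose estimate is close to a large limit order has much to gain from a second look at the asset, because a small revision changes their whole trade. The same trader facing a gentle slope gains little. A market maker who chooses a curve therefore also chooses how informed its counterparties will be.

This paper asks: \emph{what is the optimal demand curve when traders can do research after seeing it?} We take the cost of research to be proportional to the variance it adds to the trader's estimate, which is what results from watching a Brownian signal at a constant cost per unit of time. The answer turns on MMR's parameter $\lambda$. Slopes are optimal below $\lambda=1/2$, and jumps are optimal above it.

\subsection{The Uniform Case and an Overview of the General Case}
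\label{sec:overview}

Let $p_0$ be the market maker's prior valuation, and let the trader's initial estimate $p$ be uniform on $[p_0-1,p_0+1]$. Before trading, the trader may move to a new estimate $q=p+Z$, choosing any mean-zero law for $Z$ and paying $\frac{\kappa}{2}\E[Z^2]$. The market maker then values the asset at $\lambda p_0+(1-\lambda)q$. Write $w=1/\kappa$. Without research, MMR's optimal quotes are $p_0\pm\frac1{1+\lambda}$, and they earn $\frac{\lambda^2}{2(1+\lambda)}$.

Now post these quotes to traders who can do research, with $w$ small. A trader within $w/2$ of the ask will investigate until their estimate is exactly $w/2$ above or below it, and will buy in the first case. The probability of a purchase rises linearly across this window. The market maker could obtain the same expected allocation by spreading its unit evenly over the window, and then no trader would gain from research. Figure~\ref{fig:two} shows the two designs.

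\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.95]
\begin{scope}
\draw[->] (-3,0)--(3.1,0) node[right]{$q$};
\draw[->] (0,-1.3)--(0,1.4) node[above]{$x(q)$};
\draw[very thick,blue] (-2.9,-1)--(-2.3,-1)--(-1.1,0)--(1.1,0)--(2.3,1)--(2.9,1);
\draw[<->] (1.1,-0.25)--(2.3,-0.25) node[midway,below]{$w$};
\node[below right] at (0,0) {$p_0$};
\node at (0,-1.8) {(a) range orders};
\end{scope}
\begin{scope}[xshift=7.6cm]
\draw[->] (-3,0)--(3.1,0) node[right]{$q$};
\draw[->] (0,-1.3)--(0,1.4) node[above]{$x(q)$};
\draw[very thick,blue] (-2.9,-1)--(-1.7,-1)--(-1.7,0)--(1.7,0)--(1.7,1)--(2.9,1);
\draw[dashed] (-2.3,-1)--(-1.1,0);
\draw[dashed] (1.1,0)--(2.3,1);
\node[below right] at (0,0) {$p_0$};
\node at (0,-1.8) {(b) limit orders};
\end{scope}
\end{tikzpicture}
\caption{Two allocation rules that give each trader the same expected quantity and the same net utility. Nobody needs to do research in (a). In (b), the traders along the dashed lines do.}
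\label{fig:two}
\end{figure}

Which design earns more? Within the window, a revision $Z$ changes the quantity bought by $\kappa Z$. The average price of these extra units is $Z/2$ above the trader's initial estimate, while the market maker's valuation has moved by $(1-\lambda)Z$. Terms linear in $Z$ average out, so research changes the expected profit by
\[
\E\Big[\kappa Z\Big(\tfrac12 Z-(1-\lambda)Z\Big)\Big]=\big(\lambda-\tfrac12\big)\,\kappa\,\E[Z^2].
\]
Our results show that, for fixed $\lambda\in(0,1]$ and small enough $w$, the better of these two designs is optimal among all AMMs. It earns
\begin{equation}\label{eq:uniform}
\frac{\lambda^2}{2(1+\lambda)}-\frac{w^2}{24}\,\min\{1+\lambda,\;3(1-\lambda)\}.
\end{equation}

The threshold does not depend on the uniform distribution, or on $w$ being small. In the general model the initial estimate has any continuous positive density on a bounded interval, and it enters the market maker's valuation through any of MMR's update rules. The parameter $\lambda$ is the share of the \emph{revision} that is regarded as noise. Ties are resolved in the market maker's favor.

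\begin{inftheorem}
Let $\lambda<1/2$. In every optimal AMM no trader does research, and there is no limit order in the range of the initial estimates. It is optimal to rank prices by the profit that a quote there would earn without research, and to place liquidity of density $\kappa$ at the best prices on each side, until either the unit of capacity or the profitable prices run out.
\end{inftheorem}

\begin{inftheorem}
Let $\lambda>1/2$, and let the density and the update rule be continuously differentiable. An optimal AMM exists. Every optimal AMM executes only finitely many distinct trades, and is equivalent to a finite book of limit orders.
\end{inftheorem}

These are Theorems~\ref{thm:low} and~\ref{thm:high}. Section~\ref{sec:linear} specializes to the linear update rule with monotone hazard rates, and follows the no-trade gap between the bid and the ask. MMR attribute this gap to two causes, monopoly power and adverse selection. For $0<\lambda<1/2$ we find that cheaper research erodes the first cause and leaves the second. Below an explicit positive cost level, the monopolist's gap is exactly the zero-profit spread of Glosten and Milgrom~\cite{gm} (Corollary~\ref{cor:gap}). For $\lambda>1/2$ and a continuously differentiable density, one full-size bid and one full-size ask are optimal again. When research is cheap, they are placed so that every trader ends up trading (Theorem~\ref{thm:bidask}). Finally, we give a price-dependent research cost and conditions under which two constant-product range orders are exactly optimal (Proposition~\ref{prop:local}).

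\subsection{Related Work}

\paragraph{Optimal AMMs.}
The single-trade model, the update rule and the profit objective come from MMR~\cite{mmr}. Curry, Fan and Parkes~\cite{cfp} extend that problem to several assets and prove a duality theorem for it. They find richer optimal menus, which arise from bundling. The trader's information is fixed in both papers.

\paragraph{Contracts that deter or induce learning.}
The idea that a principal designs a contract to forestall wasteful learning goes back to Cr\'emer and Khalil~\cite{ck}. Cr\'emer, Khalil and Rochet~\cite{ckr} study productive learning, which the principal may wish to induce. Yang~\cite{yang} studies the design of securities that limit a buyer's incentive to learn. In our model one research technology produces both kinds of information, in proportions set by $\lambda$.

\paragraph{Screening with flexible learning.}
The closest work is that of Mensch~\cite{mensch} and of Mensch, Ravid and Thereze~\cite{mrt}, where a buyer chooses a costly signal after seeing a menu. They establish that, between the signal realizations, the allocation must rise with the marginal cost of information. Proposition~\ref{prop:char} is a version of this principle, proved by the usual concavification method~\cite{kg,cdl}. Their cost functions are more general than ours. On the other hand, their buyer has no private information before seeing the menu, and in their basic models the seller's cost does not depend on what the buyer learns. We have a continuum of privately informed types who share one menu, together with adverse selection and trade in both directions. In particular, the small menus of~\cite{mrt} come from a single buyer type using a binary signal, an argument that gives no bound for a continuum of types.

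Ozbek~\cite{ozbek1,ozbek2} studies auctions for privately informed bidders who can learn, using mechanisms in which they report before learning. Bergemann, Heumann and Morris~\cite{bhm} obtain finite menus when the \emph{seller} controls the buyer's information. Our finiteness proof resembles theirs in weighing the gain against the loss from pooling on a short interval. To our knowledge, the threshold at $\lambda=1/2$ and the solutions on either side of it are new.

\paragraph{Quotes as options.}
Copeland and Galai~\cite{cg} interpret a standing quote as an option given to traders. Branco, Sun and Villas-Boas~\cite{bsv} analyze Brownian search against a posted price, which is the trader's problem in Figure~\ref{fig:two}(b). Morris and Strack~\cite{ms} relate sequential sampling to static information costs. Our bound on the slope of the demand curve can be read as a bound on the loss-versus-rebalancing rate of~\cite{lvr}; see Section~\ref{sec:local}.

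\section{Automated market makers with research}
\label{sec:model}

There is a risky asset and a num\'eraire. An AMM consists of an allocation rule $x:\R\to[-1,1]$ and a payment rule $y:\R\to\R$. A trader who reports $q$ receives $x(q)$ units and pays $y(q)$. The demand curve is a constant minus $x$. We require truthful reporting to be optimal and to give nonnegative utility
\[
u(q)=q\,x(q)-y(q).
\]
By the standard characterization~\cite{myerson,mmr}, this says that $u$ is nonnegative, convex and $1$-Lipschitz, and that $x(q)$ is a subgradient of $u$ at $q$. A jump of $x$ is a limit order. The AMM is a \emph{finite order book} if $u$ is piecewise linear with finitely many pieces and has minimum $0$.

MMR also require that a report of $p_0$ leads to no trade. We do not, so we optimize over a slightly larger class.

\paragraph{Research and trading.}
The AMM is posted first. A risk-neutral trader with private initial estimate $p$ then chooses the law of a square-integrable revision $Z$ with mean zero, and pays $\frac\kappa2\E[Z^2]$, where $\kappa>0$. The trader observes $q=p+Z$ and trades once. The trader's \emph{value function} is
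\begin{equation}\label{eq:value}
U(p)=\sup_{Z}\ \E\Big[u(p+Z)-\frac\kappa2Z^2\Big].
\end{equation}
We write $w=1/\kappa$ throughout. Estimates range over $\R$ for convenience. Optimal research will never move an estimate by more than $2w$, so only revisions of that size need to be available.

\paragraph{Example: watching a signal.}
Suppose that the trader's estimate moves as a standard Brownian motion while they investigate, at a cost of $\kappa/2$ per unit of time. By the Skorokhod embedding theorem and Wald's identity, stopping rules with finite mean give exactly the revisions and costs above. Suppose also that the motion is a sum of independent common and idiosyncratic Brownian parts, with variance rates $1-\lambda$ and $\lambda$, and that the trader sees only the sum. Then the conditional expectation of the common part is $(1-\lambda)Z$.

\subsection{Which research an AMM induces}

\begin{definition}
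A function $U:\R\to[0,\infty)$ is \emph{admissible} if it is differentiable and $X=U'$ is nondecreasing, $\kappa$-Lipschitz and $[-1,1]$-valued. A \emph{ramp} of $U$ is a maximal interval of positive length on which $X$ has slope $\kappa$.
\end{definition}

Ramps are pairwise disjoint compact intervals of length at most $2w$.

\begin{proposition}[Optimal research]\label{prop:char}
The value function $U$ of any AMM is admissible, $U\ge u$, and the supremum in~\eqref{eq:value} is attained. A revision $Z$ is optimal at $p$ if and only if, almost surely, $q=p+Z$ satisfies
\begin{enumerate}
\item[(a)] $u(q)=U(q)$, and
\item[(b)] either $q=p$, or $p$ and $q$ lie in the same ramp.
\end{enumerate}
Wherever (a) holds, $x(q)=X(q)$. Conversely, every admissible $U$ is the value function of the AMM with $u=U$.
\end{proposition}

\begin{proof}
We have $u\le U\le u+w/2$, because $|Z|-\kappa Z^2/2\le w/2$. As a supremum of convex $1$-Lipschitz functions, $U$ is convex and $1$-Lipschitz. Also
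\[
U(p)-\frac\kappa2p^2=\sup\Big\{\E\Big[u(q)-\frac\kappa2q^2\Big]:\E[q]=p\Big\}
\]
is the concave envelope of $u(q)-\kappa q^2/2$. That function is continuous and tends to $-\infty$ superlinearly, so the supremum is attained by a law on at most two points. The convex functions $U$ and $\kappa p^2/2-U$ have a differentiable sum. Hence both are differentiable, and both $X$ and $\kappa p-X$ are nondecreasing. So $U$ is admissible.

For any admissible $U$, put
\[
\Delta(p,q)=U(p)+X(p)(q-p)+\frac\kappa2(q-p)^2-U(q)
=\int_p^q\big[\kappa(s-p)-X(s)+X(p)\big]\,ds .
\]
This is nonnegative, and it vanishes exactly when (b) holds. For every mean-zero $Z$,
\begin{equation}\label{eq:slack}
\E\Big[u(q)-\frac\kappa2Z^2\Big]=U(p)-\E[U(q)-u(q)]-\E[\Delta(p,q)].
\end{equation}
This gives the characterization of optimal research. Taking $u=U$ gives the converse. Finally, if $u(q)=U(q)$, then a supporting line of $u$ at $q$ also supports $U$, so $x(q)=X(q)$.
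\end{proof}

In particular, one optimal policy is to move to the nearest points of $\{u=U\}$ on either side of $p$. For a single unit ask at price $t$, there is one ramp, $[t-w/2,\,t+w/2]$, and its interior is the set where $u<U$. This is the behavior described in Section~\ref{sec:overview}.

\section{Optimal liquidity provision with research}

\subsection{The market maker's objective}

Our standing assumption is that of MMR, with an interior prior. We write $\pi(p)$ for their update rule $\pi(p_0,p)$.

\begin{assumption}\label{ass:base}
The initial estimate $p$ has distribution function $F$ and a continuous positive density $f$ on $[\pmin,\pmax]$, and $\pmin<p_0<\pmax$. The update rule $\pi$ is nondecreasing, $\pi(p)$ lies between $p_0$ and $p$, and $\E[\pi(p)]=p_0$.
\end{assumption}

We set $f=0$ outside $[\pmin,\pmax]$. Given $p$ and $Z$, the asset is worth $\pi(p)+(1-\lambda)Z$ to the market maker, where $\lambda\in[0,1]$. If $\pi(p)=\lambda p_0+(1-\lambda)p$, this is MMR's linear rule applied to the final report $q$.

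An \emph{outcome} is an AMM together with a measurable research policy that is optimal for almost every $p$. Its expected profit is
\[
\Pi=\E\big[y(q)-\big(\pi(p)+(1-\lambda)Z\big)\,x(q)\big].
\]
An outcome is \emph{optimal} if it maximizes $\Pi$ over all outcomes, so ties are resolved in the market maker's favor. Two outcomes are \emph{equivalent} if they give $(p,q,x(q),y(q))$ the same law.

\subsection{Expected profit, virtual welfare and the cost of research}

\begin{theorem}[Profit identity]\label{thm:identity}
Under Assumption~\ref{ass:base}, an outcome with value function $U$ and expected research cost $C=\frac\kappa2\E[Z^2]$ earns
\[
\Pi=\E\big[(p-\pi(p))X(p)-U(p)\big]+(2\lambda-1)\,C .
\]
The same identity holds conditionally on $p$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:char}, almost surely $x(q)=X(p)+\kappa Z$ and $u(q)=U(p)+X(p)Z+\kappa Z^2/2$. Since $y(q)=qx(q)-u(q)$, the realized profit is
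\[
\big(p-\pi(p)+\lambda Z\big)\big(X(p)+\kappa Z\big)-U(p)-X(p)Z-\frac\kappa2Z^2 .
\]
Take expectations, using $\E[Z\mid p]=0$.
\end{proof}

The first term is what the rule $X$ would earn if research were impossible. When $U(p_0)=0$, it is the expected virtual welfare of MMR. We use it in integrated form. Let
\[
R_u(t)=\E\big[(t-\pi(p))\one_{p>t}\big],\qquad R_l(t)=\E\big[(\pi(p)-t)\one_{p<t}\big]
\]
be the profits of a unit ask and a unit bid at price $t$ without research. These functions are Lipschitz. On the support, their derivatives are almost everywhere $-f\phi_u$ and $f\phi_l$, where $\phi_u,\phi_l$ are MMR's virtual values. Since $\pi$ is nondecreasing with mean $p_0$, we have $R_u(t)-R_l(t)=t-p_0$ and
\begin{equation}\label{eq:signs}
\begin{aligned}
&R_u<0\text{ on }(-\infty,\pmin], &&R_u\le0\text{ on }(-\infty,p_0], &&R_u=0\text{ on }[\pmax,\infty),\\
&R_l<0\text{ on }[\pmax,\infty), &&R_l\le0\text{ on }[p_0,\infty), &&R_l=0\text{ on }(-\infty,\pmin].
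\end{aligned}
\end{equation}

\begin{lemma}\label{lem:quotes}
Let $U$ be a convex $1$-Lipschitz function on $\R$ that attains its minimum, and let $X$ be its right derivative. Let $\nu_u$ and $\nu_l$ be the Stieltjes measures of $\max\{X,0\}$ and $\min\{X,0\}$. Each has mass at most $1$, and
\[
\E\big[(p-\pi(p))X(p)-U(p)\big]=\int R_u\,d\nu_u+\int R_l\,d\nu_l-\min U .
\]
\end{lemma}

\begin{proof}
The mass bound follows from $|X|\le1$. For almost every $p$,
\begin{align*}
X(p)&=\int\one_{p>t}\,d\nu_u(t)-\int\one_{p<t}\,d\nu_l(t),\\
U(p)&=\min U+\int(p-t)\one_{p>t}\,d\nu_u(t)+\int(t-p)\one_{p<t}\,d\nu_l(t).
\end{align*}
Substitute and apply Fubini's theorem.
\end{proof}

\subsection{Below the threshold: the optimal demand curve}

Write $|A|$ for Lebesgue measure. For each side $s\in\{u,l\}$, let $\theta_s$ be the least $\theta\ge0$ with $|\{R_s>\theta\}|\le w$. If $\theta_s=0$, put $A_s=\{R_s>0\}$. Otherwise let $A_s$ be any measurable set with
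\[
\{R_s>\theta_s\}\subseteq A_s\subseteq\{R_s\ge\theta_s\},\qquad |A_s|=w.
\]
By~\eqref{eq:signs}, $A_u\subseteq(p_0,\pmax)$ and $A_l\subseteq(\pmin,p_0)$. Define
\begin{equation}\label{eq:star}
x^\star(q)=\kappa\,|A_u\cap(-\infty,q)|-\kappa\,|A_l\cap(q,\infty)|,\qquad y^\star(q)=\int_{p_0}^q t\,dx^\star(t).
\end{equation}
This AMM belongs to MMR's class, since a report of $p_0$ leads to no trade.

\begin{theorem}\label{thm:low}
Let Assumption~\ref{ass:base} hold and let $\lambda\le1/2$. The AMM~\eqref{eq:star}, with no research, is an optimal outcome. It earns
\begin{equation}\label{eq:opt}
\sum_{s\in\{u,l\}}\int_0^\infty\min\big\{1,\ \kappa\,|\{R_s>\theta\}|\big\}\,d\theta .
\end{equation}
If $\lambda<1/2$, then in every optimal outcome $Z=0$ almost surely and $x$ is $\kappa$-Lipschitz on $[\pmin,\pmax]$. If in addition both sets $\{R_s=\theta_s\}\cap(\pmin,\pmax)$ are null, then $x=x^\star$ on $(\pmin,\pmax)$.
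\end{theorem}

\begin{proof}
Take any outcome. By Theorem~\ref{thm:identity}, $\Pi\le\E[(p-\pi(p))X(p)-U(p)]$. The right side depends only on $U$ on $[\pmin,\pmax]$. Redefine $U$ outside this interval by continuing it with slope $-1$ on the left and $+1$ on the right. The new function is convex and attains a nonnegative minimum.

Its measures $\nu_s$ have density at most $\kappa$ on $(\pmin,\pmax)$, and by~\eqref{eq:signs} this interval contains $\{R_s>0\}$. Therefore
\begin{equation}\label{eq:cake}
\int R_s\,d\nu_s\le\int_0^\infty\nu_s(\{R_s>\theta\})\,d\theta\le\int_0^\infty\min\big\{1,\kappa|\{R_s>\theta\}|\big\}\,d\theta .
\end{equation}
Lemma~\ref{lem:quotes} now shows that $\Pi$ is at most~\eqref{eq:opt}.

The utility $\int_{p_0}^qx^\star$ of the AMM~\eqref{eq:star} is admissible and has minimum $0$. By Proposition~\ref{prop:char}, it is its own value function, and $Z=0$ is optimal. Its measures have densities $\kappa\one_{A_s}$, for which both inequalities in~\eqref{eq:cake} are equalities. So it earns~\eqref{eq:opt}.

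Now let $\lambda<1/2$. An optimal outcome must have $C=0$. Then $u=U$ almost everywhere on $[\pmin,\pmax]$, hence everywhere on it, and so $x=X$ there. Equality in~\eqref{eq:cake} forces $\nu_s$ to have density $\kappa$ on $\{R_s>\theta_s\}$ and no mass on $\{R_s<\theta_s\}$. In particular, $\nu_u$ has no atom at $\pmin$ and $\nu_l$ has none at $\pmax$. If the two level sets are null, this determines $X$ on $(\pmin,\pmax)$.
\end{proof}

Tie-breaking does little work here. The rule $(1-\epsilon)x^\star$ has no ramps, so it makes $Z=0$ the unique best response, and it earns a $1-\epsilon$ fraction of the optimum.

The optimal mechanisms of MMR trade a full unit or nothing. When research is cheap, this restriction forfeits the entire profit, wherever the quotes are placed.

\begin{proposition}[No-trade theorem for full-size quotes]\label{prop:break}
Let Assumption~\ref{ass:base} hold, let $\lambda<1/2$, and suppose that $(\frac12-\lambda)w\ge|p-\pi(p)|$ for all $p\in[\pmin,\pmax]$. Then every outcome in which $x$ takes values in $\{-1,0,1\}$ has $\Pi\le0$. The optimal profit is nevertheless positive if $\pi(\pmax)<\pmax$.
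\end{proposition}

\begin{proof}
Fix $p$, write $X=X(p)$, and condition on $p$. From $U(p-wX)\ge0$ and $\Delta(p,p-wX)\ge0$ we get $U(p)\ge wX^2/2$. Since $x(q)=X+\kappa Z$, we have $\kappa\E[Z^2]=w(\E[x(q)^2]-X^2)$. By Theorem~\ref{thm:identity}, the conditional profit is at most
\[
(p-\pi(p))X-\lambda wX^2-\big(\tfrac12-\lambda\big)w\,\E[x(q)^2].
\]
This is nonpositive, because $|X|\le\E|x(q)|=\E[x(q)^2]$. For the last claim, $R_u>0$ on $(\pi(\pmax),\pmax)$, so~\eqref{eq:opt} is positive.
\end{proof}

\subsection{Above the threshold: a finite order book}

For $\lambda>1/2$ the market maker gains from research, and long ramps allow more of it. The objective is no longer linear in the demand curve.

\begin{theorem}\label{thm:high}
Let Assumption~\ref{ass:base} hold and let $\lambda>1/2$. An optimal outcome exists. If $f$ and $\pi$ are continuously differentiable on $[\pmin,\pmax]$, then every optimal outcome is equivalent to an outcome of a finite order book.
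\end{theorem}

We first restate the problem as one of placing liquidity on the price line. Put
\[
\gamma=\lambda-\tfrac12>0,\qquad B(a,b)=\int_a^b(p-a)(b-p)f(p)\,dp .
\]
A \emph{profile} is a point $z\in\R$ together with a measurable $\rho:\R\to[0,1]$ whose integral on each side of $z$ is at most $w$. It defines an admissible function by $X(q)=\kappa\int_z^q\rho$ and $U(q)=\int_z^qX$. Its ramps are the maximal intervals on which $\rho=1$ almost everywhere. We call the mass of $\rho$ to the right of $z$ \emph{ask liquidity}, and the mass to the left \emph{bid liquidity}. Let
\[
G(z,\rho)=\int_z^\infty R_u\,\rho+\int_{-\infty}^zR_l\,\rho+\gamma\sum_{\text{ramps }[a,b]}B(a,b).
\]
The \emph{endpoint outcome} of an admissible $U$ uses the AMM $u=U$. In it, a trader who starts in a ramp moves to one of its two endpoints, and all other traders do no research.

\begin{lemma}\label{lem:reduce}
Let Assumption~\ref{ass:base} hold and let $\lambda>1/2$. An optimal outcome exists, and the optimal profit is $\kappa\max G$. Every optimal outcome is equivalent to the endpoint outcome of a profile that maximizes $G$.
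\end{lemma}

\begin{proof}
For admissible $U$, let $v_U(p)=(p-a)(b-p)$ if $p$ lies in a ramp $[a,b]$, and let $v_U(p)=0$ otherwise. A trader who starts in $[a,b]$ stays in it, and
\[
\E[Z^2\mid p]=v_U(p)-\E[(q-a)(b-q)\mid p].
\]
By Theorem~\ref{thm:identity}, an outcome with value function $U$ therefore earns at most
\[
J(U)=\E\big[(p-\pi(p))X(p)-U(p)+\gamma\kappa\,v_U(p)\big],
\]
with equality exactly when it is equivalent to the endpoint outcome of $U$.

Take a maximizing sequence $U_n$ for $J$. Since $|X_n|\le1$, $v_{U_n}\le w^2$ and $J(0)=0$, the numbers $U_n(p_0)$ are bounded. By the Arzel\`a--Ascoli theorem, along a subsequence $U_n\to U$ and $X_n\to X$ locally uniformly, with $U$ admissible. On any limit of ramps of $U_n$, the function $X$ has slope $\kappa$. Hence $\limsup v_{U_n}\le v_U$ pointwise, and the reverse Fatou lemma shows that $U$ maximizes $J$.

Now let $U$ be any maximizer. Outside $[\pmin-3w,\pmax+3w]$, redefine $X$ to continue with slope $\kappa$ until it reaches $\pm1$. This can only raise $U$, which therefore stays admissible. It changes no ramp that meets $[\pmin,\pmax]$, so it leaves the endpoint outcome unchanged. The new $U$ attains its minimum. That minimum is $0$, since otherwise subtracting it would increase $J$. So $U$ comes from a profile. For every profile, $J=\kappa G$ by Lemma~\ref{lem:quotes}.
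\end{proof}

We need two more tools. The first is that \emph{merging helps}. If intervals with disjoint interiors lie in $[a,b]$, then their values of $B$ sum to at most $B(a,b)$. The inequality is strict if they are all proper subintervals and $[a,b]\subseteq[\pmin,\pmax]$. Both claims follow by comparing integrands. To bound $G$ from below, we may therefore replace the ramps by any family of intervals with disjoint interiors on which $\rho=1$.

The second is a list of derivatives. An interval $[a,b]$ of full density on one side of $z$ contributes
\[
W(a,b)=\int_a^bR+\gamma B(a,b)
\]
to $G$, where $R$ is $R_u$ or $R_l$ according to the side. Differentiation gives
\begin{align}
\partial_bW&=R(b)+\gamma\int_a^b(t-a)f(t)\,dt,\label{eq:extend}\\
(\partial_a+\partial_b)W&=\int_a^b\big[R'(t)+\gamma(2t-a-b)f(t)\big]\,dt,\label{eq:slide}\\
\partial_b^2W&=R'(b)+\gamma(b-a)f(b),\qquad \partial_a^2W=-R'(a)+\gamma(b-a)f(a).\label{eq:second}
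\end{align}
We use~\eqref{eq:second} only when the moving endpoint is in $(\pmin,\pmax)$ and $f,\pi$ are continuously differentiable. In that case $R_u'=1-F-(t-\pi)f$ and $R_l'=R_u'-1$, so $R$ is twice continuously differentiable on $[\pmin,\pmax]$.

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Existence is part of Lemma~\ref{lem:reduce}. Let $(z,\rho)$ maximize $G$, and let $f_{\min}>0$ be the minimum of $f$ on its support. Each modification below keeps $0\le\rho\le1$ and preserves the mass on each side of $z$, so it yields another profile.

\medskip\noindent\emph{Step 1: in $(\pmin,\pmax)$, $\rho=0$ almost everywhere outside the ramps.}
Let $S$ be the set of points of $(\pmin,\pmax)$ that lie in no ramp and have $\rho>0$. Suppose that $|S|>0$. Choose $s\in S\setminus\{z\}$ that is a density point of $S$ and a Lebesgue point of $\rho$. Consider windows $[s,s+\delta]$ with $s+\delta\in S$ and $\delta\downarrow0$. The mass in the window is $\mu=(\rho(s)+o(1))\delta$. The ramps that meet the window lie inside it and have total length $o(\delta)$, so their values of $B$ sum to $o(\delta^3)$.

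Replace $\rho$ on the window by a $\{0,1\}$-valued function $\tilde\rho$ with the same mass and the same barycenter, as follows.
\begin{itemize}
\item If $R''(s)\le0$, let $\tilde\rho$ be the indicator of a subinterval $[\alpha,\beta]$.
\item If $R''(s)>0$, let $\tilde\rho$ be the indicator of the complement of a subinterval $(\alpha,\beta)$.
\end{itemize}
Both choices exist by continuity. Indeed, since $0\le\rho\le1$, its barycenter lies between those obtained by packing the mass at the left end and at the right end of the window.

The product $(t-\alpha)(t-\beta)(\tilde\rho-\rho)(t)$ is nonpositive in the first case and nonnegative in the second. Affine functions integrate to zero against $\tilde\rho-\rho$. So in both cases $R''(s)\int(t-s)^2(\tilde\rho-\rho)\,dt\ge0$, and Taylor's theorem gives $\int R\,(\tilde\rho-\rho)\ge-o(\delta^3)$. Moreover $\tilde\rho=1$ on an interval of length at least $\mu/2$, whose value of $B$ is at least $f_{\min}(\mu/2)^3/6$. Thus $G$ increases by at least $\gamma f_{\min}\mu^3/48-o(\delta^3)$. This is positive for small $\delta$, a contradiction.

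\medskip\noindent\emph{Step 2: ramps do not accumulate.}
We claim that every $t_0\in[\pmin,\pmax)$ has a right neighborhood on which $\rho$ is almost everywhere $0$ or almost everywhere $1$. Suppose not. Then there are points $t_1\in(t_0,\pmax)$, arbitrarily close to $t_0$, that lie in no ramp. Take one such that $N=(t_0,t_1)$ does not contain $z$. No ramp contains both $t_0$ and a point of $N$, so every ramp that meets $N$ lies inside $N$. By Step~1 these ramps carry all the mass in $N$. There are infinitely many of them, since otherwise $\rho$ would vanish near $t_0$. We take $N$ as small as needed and distinguish two cases.

\smallskip
\emph{Case A: $R''(t_0)<0$.} Whatever the value of $R'(t_0)$, the derivative $R'$ has constant sign on $N$ and satisfies $|R'(t)|\ge c(t-t_0)$ there, for some $c>0$. For any $[a,b]\subseteq[t_0,t_1]$, the first term of~\eqref{eq:slide} then has absolute value at least $c(b-a)^2/2$. The second term is $O((b-a)^3)$, because $f$ is Lipschitz and $\int_a^b(2t-a-b)\,dt=0$. So, for small $N$, sliding any subinterval in the direction in which $R$ increases raises its value $W$.

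Slide all the ramps in $N$ in that direction, keeping their order, until they are packed against the end of $N$. No value $W$ decreases. The moved ramps fill a single interval up to a null set, and merging them increases $G$ strictly. This is a contradiction.

\smallskip
\emph{Case B: $R''(t_0)\ge0$.} We may assume that $R''>-2\gamma f_{\min}$ on $N$. By~\eqref{eq:second}, every ramp $[a,b]\subset N$ has $\partial_a^2W+\partial_b^2W>0$. So it has an endpoint in which the second derivative of $W$ is positive. Take two ramps in $N$, and choose such an endpoint of each. For $i=1,2$, let $\psi_i(\eta)$ be the change in $W$ when the chosen endpoint of ramp $i$ moves outward by $\eta$. The function $\psi_1(\eta)+\psi_2(-\eta)$ vanishes at $0$ and has positive second derivative there. After exchanging the two labels if necessary,
\begin{equation}\label{eq:transfer}
\psi_1(\eta)+\psi_2(-\eta)>0\qquad\text{for all small }\eta>0 .
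\end{equation}

Shorten ramp~2 by $\eta$ at its chosen endpoint. We give this mass to ramp~1, taking account of other ramps that may be in the way. Say ramp~1 is $[a,b]$ with chosen endpoint $b$; the other case is symmetric. Let $d\ge\eta$ be the least number with $\int_b^{b+d}(1-\rho)=\eta$, and set $\rho=1$ on $[b,b+d]$. Since ramp~1 is maximal, $d$ exists for small $\eta$ and tends to $0$ with $\eta$.

By minimality of $d$, the old ramps that meet $(b,b+d)$ lie inside $[b,b+d]$. By Step~1 their total length is $d-\eta$, so their values $W$ sum to $(d-\eta)(R(b)+o(1))$. The change in $G$ is therefore at least
\begin{align*}
&\psi_2(-\eta)+\psi_1(\eta)+\big[W(a,b+d)-W(a,b+\eta)\big]-(d-\eta)\big(R(b)+o(1)\big)\\
&\qquad=\psi_2(-\eta)+\psi_1(\eta)+(d-\eta)\Big(\gamma\int_a^b(t-a)f(t)\,dt+o(1)\Big),
\end{align*}
where we used~\eqref{eq:extend}. By~\eqref{eq:transfer} this is positive for small $\eta$, a contradiction. This proves the claim. By reflection, the same holds for left neighborhoods of points of $(\pmin,\pmax]$.

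\medskip\noindent\emph{Step 3: the order book.}
By Step~2 and compactness, only finitely many ramps meet $(\pmin,\pmax)$, and $X$ is constant on each of the finitely many remaining parts of this interval. In the endpoint outcome, the tangent line to $U$ at the final estimate $q$ is thus almost surely one of finitely many lines. Let $u^\circ$ be the maximum of these lines and $0$. Then $0\le u^\circ\le U$ and $U(z)=0$, so $u^\circ$ defines a finite order book. Also $u^\circ(q)=U(q)$ almost surely. By~\eqref{eq:slack}, the same research is optimal against this book. It leads to the same trades, because $X(q)$ is the only subgradient of $u^\circ$ at a point where $u^\circ$ touches $U$.
\end{proof}

The orders can be read off from the ramps. Tangents to a parabola meet midway between their points of tangency. So a ramp $[a,b]$ on one side of $z$ becomes one order of size $\kappa(b-a)$ at price $(a+b)/2$. A ramp with $z$ in its interior becomes a bid of size $\kappa(z-a)$ at $(a+z)/2$ and an ask of size $\kappa(b-z)$ at $(z+b)/2$.

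\section{A special case: the linear update rule}
\label{sec:linear}

We now impose the conditions under which MMR study how the no-trade gap depends on $\lambda$.

\begin{assumption}\label{ass:mhr}
Assumption~\ref{ass:base} holds with $\pi(p)=\lambda p_0+(1-\lambda)p$ and $\lambda\in(0,1]$. On $(\pmin,\pmax)$, the hazard rate $h=f/(1-F)$ is nondecreasing and $f/F$ is nonincreasing.
\end{assumption}

On the support we have
\[
R_u'(t)=(1-F(t))\big(1-\lambda(t-p_0)h(t)\big).
\]
There is a unique $t_u\in(p_0,\pmax)$ with $\lambda(t_u-p_0)h(t_u)=1$. The function $R_u$ increases strictly up to $t_u$, and then decreases strictly to $0$ at $\pmax$. Symmetrically, $R_l$ has a unique maximizer $t_l\in(\pmin,p_0)$. These two prices are MMR's optimal ask and bid.

\subsection{The no-trade gap in the two regimes}

For $\lambda<1$ we have $R_u(p_0)<0$, so $R_u$ has a unique zero $c_u$ in $(p_0,t_u)$. It satisfies $c_u=\E[\pi(p)\mid p>c_u]$. This is the competitive ask of Glosten and Milgrom~\cite{gm} for traders who do no research. Define the competitive bid $c_l\in(t_l,p_0)$ in the same way.

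\begin{corollary}\label{cor:gap}
Let Assumption~\ref{ass:mhr} hold with $\lambda<1/2$. The optimal allocation rule is unique on $(\pmin,\pmax)$ and consists of two range orders of density $\kappa$. The ask range $(a_u,b_u)$ is the subinterval of $(c_u,\pmax)$ determined by
\[
R_u(a_u)=R_u(b_u),\qquad b_u-a_u=\min\{w,\ \pmax-c_u\},
\]
and the bid range $(a_l,b_l)$ is determined symmetrically. The no-trade gap $[b_l,a_u]$ lies inside $(t_l,t_u)$, tends to $[t_l,t_u]$ as $w\to0$, and shrinks weakly as $w$ grows. It equals $[c_l,c_u]$ whenever $w\ge\max\{\pmax-c_u,\ c_l-\pmin\}$.
\end{corollary}

\begin{proof}
As $\theta$ rises from $0$ to $R_u(t_u)$, the sets $\{R_u>\theta\}$ are nested open intervals that shrink continuously from $(c_u,\pmax)$ to the point $t_u$. Each level set of $R_u$ has at most two points in the support. The same holds for $R_l$. Apply Theorem~\ref{thm:low}.
\end{proof}

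The monopolist in MMR withholds liquidity at low profitable prices because it can sell the whole unit at a better one. Deterring research caps the quantity that can be offered near any one price. When the cap is tight enough, capacity is no longer scarce, and every profitable price is used.

\begin{theorem}\label{thm:bidask}
Let Assumption~\ref{ass:mhr} hold with $\lambda>1/2$, and let $f$ be continuously differentiable on $[\pmin,\pmax]$. Every optimal outcome is equivalent to an outcome of one unit bid at a price $m_l$ and one unit ask at a price $m_u$, where one of the following holds.
\begin{enumerate}
\item[(i)] $m_u-m_l>w$, and $|m_u-t_u|<w/2$ and $|m_l-t_l|<w/2$.
\item[(ii)] $m_u-m_l=w$, and almost every trader buys or sells a full unit.
\end{enumerate}
Case (i) holds for all sufficiently small $w$, and case (ii) for all sufficiently large $w$.
\end{theorem}

\begin{proof}
Translate so that $p_0=0$, and take a maximizing profile from Lemma~\ref{lem:reduce}. By the proof of Theorem~\ref{thm:high}, finitely many ramps meet $(\pmin,\pmax)$, and all other mass lies outside this interval. Delete that other mass. By~\eqref{eq:signs} this does not lower $G$. It would raise $G$ if it removed ask liquidity below $\pmin$ or bid liquidity above $\pmax$. So it removes only liquidity that no trader reaches, and the outcome is unchanged.

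We are left with finitely many disjoint compact ramps, each meeting $(\pmin,\pmax)$. A ramp with $z$ in its interior is \emph{mixed}. The others are \emph{ask ramps} or \emph{bid ramps}.

\medskip\noindent\emph{Location of the ramps.}
Let $[a,b]$ be a ramp with midpoint $m$, and let $\ell\ge0$ be the length of its part to the left of $z$. We can slide it slightly in either direction while keeping $\ell$ fixed, moving $z$ with it if necessary. Using~\eqref{eq:slide} and $R_l'=R_u'-1$, the first-order condition is
\begin{equation}\label{eq:foc}
\int_a^b\big[1-F(t)-k(t)f(t)\big]\,dt=\ell,\qquad\text{where }k(t)=(1-\lambda)t+(2\lambda-1)m .
\end{equation}
Since $\lambda>1/2$, the number $k(t)/\lambda$ is a convex combination of $t$ and $m$, and so lies in $(a,b)$.

If $a\ge t_u$, then $k(t)h(t)>\lambda t_uh(t_u)=1$ on the part of the ramp inside the support. The left side of~\eqref{eq:foc} is then negative, which is impossible. So every ramp has $a<t_u$, and by symmetry $b>t_l$.

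If $b\le t_u$, the same comparison makes the left side positive, so $\ell>0$. Hence every ask ramp has $t_u$ in its interior. Likewise every bid ramp has $t_l$ in its interior. In particular, there is at most one ramp of each of the three kinds.

\medskip\noindent\emph{A mixed ramp is the only ramp.}
First, $R_u'$ is nonincreasing on $[t_l,t_u]$. On $[0,t_u]$ it is the product of the nonnegative nonincreasing functions $1-F$ and $1-\lambda th$. On $[t_l,0]$ it equals $1-F\cdot(1-\lambda|t|f/F)$, and both factors of this product are nonnegative and nondecreasing.

Suppose that there are both a mixed ramp $[a,b]$ and an ask ramp $[a',b']$. Then $t_l<b<a'<t_u$. Replacing $b$ and $a'$ by $b+\eta$ and $a'+\eta$ preserves the mass on each side, for small $\eta$ of either sign. By~\eqref{eq:second}, the second derivative of $G$ at $\eta=0$ is
\[
R_u'(b)-R_u'(a')+\gamma(b-a)f(b)+\gamma(b'-a')f(a')>0 .
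\]
This contradicts optimality. A mixed ramp and a bid ramp are excluded symmetrically.

\medskip\noindent\emph{Both sides are full.}
Suppose that the ask liquidity has mass less than $w$. If the rightmost ramp ends at some $b\ge t_u$, extend it with ask liquidity. This raises $G$ by~\eqref{eq:extend}, since $R_u(b)\ge0$. Otherwise, add a short ask ramp at $t_u$, moving $z$ to its left if necessary. This raises $G$ because $R_u(t_u)>0$. So the ask liquidity has mass $w$, and by symmetry so does the bid liquidity.

Two configurations remain. One has two disjoint ramps of length $w$, with $t_l$ and $t_u$ in their interiors, and gives (i). The other has the single ramp $[z-w,z+w]$. It gives quotes $z\pm w/2$ and $X(q)=\pm1$ almost surely, which is (ii).

\medskip\noindent\emph{Small and large $w$.}
As $w\to0$, a profile of type (ii) earns $R_u(z)+R_l(z)+O(w)$, with $z$ in a bounded set. Two ramps centered at $t_l$ and $t_u$ earn at least $R_u(t_u)+R_l(t_l)-O(w)$. The functions $R_u$ and $R_l$ have distinct unique maximizers, so the second amount is larger for small $w$.

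For large $w$, a profile of type (i) has $v_U\le w^2/4$, and earns at most $\lambda\E|p|+\gamma w/4$. Once $[-w,w]$ contains the support, this single ramp with $z=0$ earns
\[
\lambda\kappa p^2-\tfrac12\kappa p^2+\gamma\kappa(w^2-p^2)=\gamma w
\]
from every trader. This is larger for large $w$.
\end{proof}

\paragraph{The uniform case.}
Let $p$ be uniform on $[-1,1]$ and $p_0=0$. Then $t_u=-t_l=1/(1+\lambda)$, and on the support
\[
R_u(t)=\frac{\lambda^2}{4(1+\lambda)}-\frac{1+\lambda}{4}(t-t_u)^2,\qquad B(a,b)=\frac{(b-a)^3}{12}.
\]
For small $w$, Theorems~\ref{thm:low} and~\ref{thm:bidask} therefore give ramps of length $w$ centered at $t_l$ and $t_u$. Spreading the liquidity costs $(1+\lambda)w^2/24$ in total. Inducing research adds $(2\lambda-1)w^2/12$. This proves~\eqref{eq:uniform}.

\subsection{Price-dependent costs and constant-product ranges}
\label{sec:local}

The ranges found so far are linear because variance costs the same at every price. Suppose instead that estimates are confined to an interval $[L,M]$ containing the support, and that research costs $\E[H(q)]-H(p)$. Here $H''=\kappa(\cdot)$ is positive and continuously differentiable.

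\begin{proposition}\label{prop:local}
Let Assumption~\ref{ass:base} hold with $\pi(p)=\lambda p_0+(1-\lambda)p$. Suppose that $\int_L^{\pmin}\kappa>2$, that $\int_{\pmax}^M\kappa>2$, and that
\begin{equation}\label{eq:local}
(2\lambda-1)\kappa(q)+\lambda(q-p_0)\kappa'(q)\le0\qquad\text{for all }q\in[L,M].
\end{equation}
Then the AMM~\eqref{eq:star} with no research is optimal and earns~\eqref{eq:opt}, where the measure $\kappa|A|$ is replaced throughout by $\int_A\kappa$. In particular, the constraint $|A|\le w$ becomes $\int_A\kappa\le1$.
\end{proposition}

\begin{proof}
Take any outcome. Now $U-H$ is the concave envelope of $u-H$ on $[L,M]$, and it is attained by compactness. Fix $p\in[\pmin,\pmax]$, and let $\alpha+\beta q$ be a supporting line of this envelope at $p$. Then $u(q)\le H(q)+\alpha+\beta q$ on $[L,M]$. Call $q$ a \emph{contact point} if equality holds. Optimal research is supported on contact points, so there are contact points $q_-\le p\le q_+$.

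Since $u$ is $1$-Lipschitz, a contact point $q<M$ has $H'(q)+\beta\ge-1$, and a contact point $q>L$ has $H'(q)+\beta\le1$. Applying this to $q_-$ and $q_+$ gives $|H'(p)+\beta|\le1$. The two integral conditions then rule out $L$ and $M$ as contact points. Hence $x(q)=H'(q)+\beta$ at every contact point.

A fixed optimal research law thus determines $\beta=\beta(p)$. So $U$ is differentiable at $p$, with $X(p)=H'(p)+\beta(p)\in[-1,1]$, and $\beta$ is nonincreasing. We check that $X$ is nondecreasing. Let $p<p'$. If $\beta(p)=\beta(p')$, this is immediate. Otherwise every contact point for $p$ is at most every contact point for $p'$, and so
\[
X(p)\le x(q_+)\le x(q'_-)\le X(p').
\]
Thus $U\ge0$ is convex on the support, and $X$ is Lipschitz there with $0\le X'\le\kappa(\cdot)$.

At a contact point for $p$, the realized profit $\lambda(q-p_0)x(q)-u(q)$ equals
\[
\Psi(q)=\lambda(q-p_0)\big(H'(q)+\beta\big)-H(q)-\alpha-\beta q .
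\]
The second derivative of $\Psi$ is the left side of~\eqref{eq:local}. By Jensen's inequality, the expected profit given $p$ is at most $\Psi(p)=(p-\pi(p))X(p)-U(p)$. The upper bound now follows from Lemma~\ref{lem:quotes} and~\eqref{eq:cake} as before. The AMM~\eqref{eq:star} attains it, because its $u-H$ is concave and so no research is a best response.
\end{proof}

For example, let $\kappa(q)=\frac K2q^{-3/2}$ with $K>0$ and $L>0$. Condition~\eqref{eq:local} becomes $L\ge3\lambda p_0/(2-\lambda)$, which is compatible with $L<p_0$ exactly when $\lambda<1/2$. If the two integral conditions and Assumption~\ref{ass:mhr} also hold, the sets $A_l$ and $A_u$ are intervals. On each of them the optimal demand curve is $K/\sqrt q$ plus a constant. These are two Uniswap~v3 range orders.

If the trader's estimate is a driftless diffusion with volatility $\sigma(q)$, and watching it costs $c$ per unit of time, then It\^o's formula gives $\kappa(q)=2c/\sigma(q)^2$. The slope bound reads $\frac12\sigma(q)^2x'(q)\le c$. Its left side is the loss-versus-rebalancing rate of~\cite{lvr}, computed along the trader's estimate. The optimal curve sets this rate equal to the cost of watching wherever it offers liquidity.

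\section{Conclusion and future directions}

Once traders can learn after seeing the quotes, the Myersonian model accounts for both common forms of liquidity. With a variance cost, the choice between them depends on whether less or more than half of what a trader learns is noise. Sloping curves deter research that would cost the market maker money, and limit orders invite research that pays it.

Several questions remain. The exact threshold $1/2$ relies on the variance cost and on the trader's freedom to choose any mean-zero revision. Proposition~\ref{prop:local} treats only the deterrence side of one wider family of costs, and we do not treat a fixed limit on how much can be learned. For $\lambda>1/2$ without monotone hazard rates, we prove that the book is finite but do not bound its size or give its prices in closed form. It would be interesting to know whether research also makes the multi-asset menus of~\cite{cfp} finite. Finally, when several liquidity providers share a pool, a trader's research responds to the sum of their slopes. Each provider can then trigger learning that harms the others, and we do not know whether competition preserves deterrence.

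\end{document}
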